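\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\opt}{\operatorname{OPT}}

\title{A short proof that the unconstrained Traveling Tournament Problem is APX-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One estimate on the circle-method schedule shows that the unconstrained Traveling
Tournament Problem with metric distances is both in APX and APX-hard, with or
without the no-repeaters constraint.
\end{abstract}

\noindent\textit{Keywords:} Traveling Tournament Problem, APX-completeness,
circle method, Traveling Salesman Problem

\section{Introduction}

The Traveling Tournament Problem (TTP) of Easton, Nemhauser and Trick~\cite{ENT}
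asks for a league schedule with the least total travel; see~\cite{survey} for a
recent survey. In the version TTP($k$), no team may play more than $k$ home
games, or more than $k$ away games, in a row. The unconstrained version, UTTP,
has no such limit.

NP-hardness is due to Bhattacharyya~\cite{Bh} for UTTP, to Thielen and
Westphal~\cite{TW} for TTP($3$), and to Chatterjee~\cite{Ch} for TTP($k$) with
fixed $k>3$. Imahori, Matsui and Miyashiro~\cite{IMM} found a
$2.75$-approximation algorithm for UTTP, and Bendayan, Cheriyan and
Cheung~\cite{BCC} proved that UTTP is APX-complete. Zhao and Xiao~\cite{ZX} later
proved that TTP($k$) is APX-hard for every fixed $k\ge3$.

We give a simpler proof of the theorem of~\cite{BCC}. Both proofs start from
(1,2)-TSP, the Traveling Salesman Problem on a complete graph whose edges cost
$1$ or $2$. Following~\cite{Bh}, the reduction in~\cite{BCC} glues together
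several copies of the graph, adds a new vertex holding quadratically many teams,
and schedules groups of teams in two phases. Here the graph is left as it is,
linearly many extra teams are placed at one of its vertices, and the schedule is
given by one formula. The same schedule yields a constant-factor approximation,
so no earlier result on the TTP is assumed.

The ingredients have earlier sources. Padding with teams that share a city, and
reading a tour off the team that travels least, appear in~\cite{BCC}, which
builds on~\cite{Bh}. Zhao and Xiao~\cite{ZX} put the padding at an existing
vertex, as we do; they use cubically many teams and a schedule of groups. Our
schedule is the circle-method schedule of~\cite{IMM}, except for the venues of
some games of one special team, and Lemma~\ref{lem:upper} is a variant of the
analysis there. What we add is the observation that the error term in this
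analysis can be charged entirely to distances from the special team. Teams in
the same city as that team then add nothing to the error, and the schedule is
accurate enough to prove hardness.

\subsection{The Traveling Tournament Problem}

An instance of UTTP has an even number $N\ge4$ of teams. The distances $d(s,t)$
between their home cities are nonnegative integers, are symmetric, and obey the
triangle inequality, with $d(t,t)=0$. As in~\cite{BCC}, several teams may share
a city.

A \textit{schedule} is a double round-robin tournament on $2(N-1)$ days: every
team plays one game a day, and every team hosts every other team exactly once. A
team starts at home, moves directly from each venue to the next, and goes home
after the last day. The \textit{cost} of a schedule is the total distance
covered by all teams, and UTTP asks for a schedule of minimum cost. The optional
\textit{no-repeaters} constraint forbids two teams to meet on consecutive days.

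A \textit{tour of the teams} is a cyclic ordering of them. Its cost is the sum
of the distances between consecutive teams.

\subsection{L-reductions and APX-completeness}\label{sec:red}

\begin{definition}[see~{\cite[Chapter 16]{WS}}]\label{def:L}
An \textit{L-reduction} between two minimization problems, with constants
$a,b>0$, satisfies three conditions.
\begin{enumerate}
\item It maps an instance $I$ of the first problem, in polynomial time, to an
instance $I'$ of the second.
\item $\opt(I')\le a\cdot\opt(I)$.
\item It maps any solution of $I'$ of value $\nu$, in polynomial time, to a
solution of $I$ whose value $\mu$ satisfies $\mu-\opt(I)\le b\,(\nu-\opt(I'))$.
\end{enumerate}
\end{definition}

APX consists of the NP optimization problems that can be approximated within a
constant factor in polynomial time. Conditions 2 and 3 turn a solution of $I'$
within a factor $r$ of optimal into a solution of $I$ within a factor
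$1+ab(r-1)$. An L-reduction between minimization problems is therefore an
AP-reduction, the usual notion for defining APX-hardness
\cite[Chapter 8]{ACGKMP}.

Approximation ratios do not change when all objective values of an instance are
multiplied by the same positive number. So APX-hardness also passes through an
L-reduction whose source objective has been scaled by a factor that depends on
the instance. This is the form of reduction used in~\cite{BCC}, where the scaled
problem is called \textit{boosted}, and we use it too.

The only hardness result needed for the main theorem is the following. It is
proved in~\cite{PY} in terms of MAX~SNP; see \cite{KMSV} and
\cite[Chapter 8]{ACGKMP} for the passage to APX.

\begin{prop}[Papadimitriou and Yannakakis]\label{prop:PY}
(1,2)-TSP is APX-complete.
\end{prop}

\section{Constructing the instance and the schedule}\label{sec:con}

Let $G$ be a complete graph on $n\ge3$ vertices with metric integer edge-costs,
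for example costs in $\{1,2\}$. Fix a vertex $v$ and an even number $N\ge n$.
The UTTP instance $G_N$ has one team at each vertex other than $v$, and the
remaining $N-n+1$ teams at $v$. Distances are those of $G$, and teams at the
same vertex are at distance $0$.

A tour of $G$ gives a tour of the teams of the same cost: list the teams at $v$
consecutively. Conversely, a tour of the teams can be short-cut to a tour of $G$
of no greater cost. In particular, the two optimal tour costs are equal.

The two lemmas below hold for every UTTP instance with $N$ teams.

\begin{lemma}\label{lem:upper}
Let $h$ be a team and let $S=\sum_t d(t,h)$. From a tour of the teams of cost
$K$, one can construct in polynomial time a schedule with no repeaters and of
cost at most $(N-1)K+6S$.
\end{lemma}

\begin{proof}
Put $m=N-1$, which is odd and at least $3$. Label the teams other than $h$ by
the integers modulo $m$, in the order of the tour. By the triangle inequality,
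the cycle $C=(0,1,\dots,m-1,0)$ has cost at most $K$. Number the days
$0,\dots,2m-1$ and compute with them modulo $2m$. Note that $2i$ modulo $2m$
depends only on $i$ modulo $m$. For each label $i$,
\begin{center}
\begin{tabular}{ll}
$i$ hosts $h$ & on day $2i$,\\
$i$ hosts $i+k$ & on day $2i+k$, \ for $k=1,\dots,m-1$,\\
$i$ visits $h$ & on day $2i+m$.
\end{tabular}
\end{center}
Table~\ref{tab:six} shows the case $N=6$.

We first check that this is a schedule. Every team hosts every other team
exactly once. Since $i\equiv(i+k)+(m-k) \pmod m$, team $i$ visits $i+k$ on day
$2(i+k)+(m-k)=2i+m+k$. So if the days are read cyclically from day $2i$, team
$i$ plays one game a day:
\[
\text{it hosts } h,\,i+1,\dots,i+m-1,
\quad\text{and then visits } h,\,i+1,\dots,i+m-1.
\]
As $m$ is odd, $h$ plays one away game on each even day and one home game on
each odd day. The two games of any pair are $m$ days apart, so there are no
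repeaters.

To bound the cost, suppose for the moment that each team travels in a closed
loop, going from its last venue directly to its first. The loop of team $i$ is
$C$ with the step from $i$ to $i+1$ diverted through $h$. The diversion costs
\[
d(i,h)+d(h,i+1)-d(i,i+1)\le 2d(i,h).
\]
The loop of $h$ consists of one round trip to each other team, and costs $2S$.
Hence the loops cost at most $mK+4S$ in total.

In fact a team $t$ starts and ends at home. If its first venue is $x$ and its
last venue is $y$, this adds $d(y,t)+d(t,x)-d(y,x)\le2d(t,x)$ to the cost of its
loop. So in a game of day $0$ in which $t$ visits $x$, the host adds nothing and
the visitor adds at most $2d(t,x)\le2d(t,h)+2d(x,h)$. Each team plays exactly
once on day $0$, so the additions total at most $2S$.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{c|rrrrr|rrrrr}
team $\backslash$ day & 0 & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8 & 9\\ \hline
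0 & $h$ & 1 & 2 & 3 & 4 & @$h$ & @1 & @2 & @3 & @4\\
1 & @4 & @0 & $h$ & 2 & 3 & 4 & 0 & @$h$ & @2 & @3\\
2 & @3 & @4 & @0 & @1 & $h$ & 3 & 4 & 0 & 1 & @$h$\\
3 & 2 & @$h$ & @4 & @0 & @1 & @2 & $h$ & 4 & 0 & 1\\
4 & 1 & 2 & 3 & @$h$ & @0 & @1 & @2 & @3 & $h$ & 0\\
$h$ & @0 & 3 & @1 & 4 & @2 & 0 & @3 & 1 & @4 & 2
\end{tabular}
\caption{Opponents in the schedule for six teams; @ marks an away game.}
\label{tab:six}
\end{table}

The lower bound is standard; compare \cite{IMM,BCC}.

\begin{lemma}\label{lem:lower}
From a schedule of cost $\nu$, one can obtain in polynomial time a tour of the
teams of cost at most $\nu/N$.
\end{lemma}

\begin{proof}
The team that travels least covers at most $\nu/N$. Its route is a closed walk
through the cities of all teams. Short-cut this walk to a tour.
\end{proof}

\section{APX-completeness of UTTP}

\begin{thm}\label{thm:main}
UTTP is APX-complete, whether or not the no-repeaters constraint is imposed.
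It is APX-hard even when all distances lie in $\{0,1,2\}$.
\end{thm}

\subsection{Proof of Theorem~\ref{thm:main}}

Lemma~\ref{lem:upper} produces schedules without repeaters, and
Lemma~\ref{lem:lower} accepts every schedule. So the argument covers both
versions of the problem at once.

\paragraph{Membership in APX.}
Take any instance, and let $\tau$ be the optimal cost of a tour of its teams.
Then $\opt\ge N\tau$ by Lemma~\ref{lem:lower}. Doubling a minimum spanning tree
and short-cutting gives a tour of cost $K\le2\tau$. Any two teams split an
optimal tour into two paths between them, so every distance is at most $\tau/2$.
Hence $S\le N\tau/2$ for any choice of $h$, and Lemma~\ref{lem:upper} gives a
schedule of cost at most $2N\tau+3N\tau\le5\opt$.

\paragraph{Hardness.}
Let $G$ be an instance of (1,2)-TSP with $n$ vertices and optimal tour cost
$\tau$, and set $N=24n$. Let $I$ be this instance with its objective multiplied
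by $N$, so that $\opt(I)=N\tau$, and let $I'=G_N$. We show that the conditions
of Definition~\ref{def:L} hold with $a=b=2$. Condition 1 is clear, and all
distances of $I'$ lie in $\{0,1,2\}$.

Choose $h$ among the teams at $v$. Only $n-1$ teams are located elsewhere, so
$6S\le12(n-1)<N/2$. Lemma~\ref{lem:upper}, applied to an optimal tour, gives
\begin{equation}\label{eq:opt}
\opt(I')\le N\tau+N/2 .
\end{equation}
In particular $\opt(I')\le2\opt(I)$, which is condition 2.

Given a schedule for $I'$ of cost $\nu$, Lemma~\ref{lem:lower} yields a tour of
$G$ of cost $K\le\nu/N$. Its value in $I$ is $\mu=NK$. If $K=\tau$, condition 3
is trivial. Otherwise $K-\tau\ge1$, since both are integers, and \eqref{eq:opt}
gives
\[
\nu-\opt(I')\ \ge\ N(K-\tau)-\frac N2\ \ge\ \frac N2\,(K-\tau)
\ =\ \frac{\mu-\opt(I)}{2}.
\]
This is condition 3. Thus a schedule within a factor $r$ of optimal yields a
tour of $G$ within a factor $1+4(r-1)$ of optimal, and UTTP is APX-hard by
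Proposition~\ref{prop:PY}. \qed

\medskip
The objective was scaled only to keep the distances integral. If rational
distances are allowed, dividing those of $G_N$ by $N$ gives an L-reduction from
(1,2)-TSP itself, with the same constants.

\subsection{An explicit threshold}

Karpinski, Lampis and Schmied~\cite{KLS} proved that metric TSP is NP-hard to
approximate within any constant factor below $123/122$. The same two lemmas
carry this bound over to UTTP with arbitrary metric distances.

\begin{cor}
If either version of UTTP has a polynomial-time $\rho$-approximation algorithm
for a constant $\rho$, then metric TSP has a polynomial-time
$(\rho+\varepsilon)$-approximation algorithm for every fixed $\varepsilon>0$.
Hence $\rho\ge123/122$ unless $\mathrm{P}=\mathrm{NP}$.
\end{cor}

\begin{proof}
Let $G$ be a metric instance with $n$ vertices and optimal tour cost $\tau$,
scaled to have integer costs. Take $N=2n\lceil2\rho/\varepsilon\rceil$ and a
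team $h$ at $v$. Then $S\le n\tau/2$, so $\opt(G_N)\le(N+3n)\tau$ by
Lemma~\ref{lem:upper}. Lemma~\ref{lem:lower} turns a $\rho$-approximate schedule
into a tour of $G$ of cost at most $\rho(1+3n/N)\tau\le(\rho+\varepsilon)\tau$.
\end{proof}

\end{document}
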